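# Equal-Flows in Random Networks and Worst-Case Lattice Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equal-flow is an integral flow in which every vertex other than the source sends the same amount along all its out-arcs. We study the uniformly random network on $n$ inner vertices with all capacities equal to $c$. We prove that the threshold for a non-zero equal-flow is $c=\Theta(n^2)$. When $c/n^2\to\infty$, the maximum equal-flow is, with high probability, asymptotic to the classical minimum cut. We then prove that two tasks are equivalent for randomized polynomial time algorithms. One is to find a non-zero equal-flow, for some polynomial $c$, in an inverse polynomial fraction of these networks. The other is to approximate the Shortest Independent Vectors Problem (SIVP) within some polynomial factor on *every* lattice. Finally, we give a polynomial time algorithm that attains the optimal value in every simple network while exceeding the capacities by a factor $2^{O(\sqrt{n\log n})}$. The exponent $1/2$ of $n$ cannot be lowered, even for random networks, unless SIVP in dimension $k$ can be approximated within $2^{k^{1-\varepsilon}}$ in randomized polynomial time for some $\varepsilon>0$.

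## 1 Introduction

Suppose that every plant in a supply chain must divide its orders evenly among its suppliers, and that only whole units can be ordered. A planner would like to know how much throughput these rules cost, and how to find a good plan. Srinathan, Goundan, Ashwin Kumar, Nandakumar and Pandu Rangan [17] formalized this as the MAX-EQ-FLOW problem and proved it NP-hard. They asked when a non-zero equal-flow exists, looked for a max-flow min-cut theorem, and proposed a rounding algorithm. That algorithm rounds down to multiples of numbers that may be exponentially large. Meyers and Schulz [10] later proved strong inapproximability for the version in which arbitrary pairs of arcs must carry equal flow.

These hardness results use specially constructed networks. They leave open whether an ordinary network has good equal-flows, and whether such flows can be found. In this work we take up both questions for the uniformly random network with $n$ inner vertices and common capacity $c$.

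1. **Existence** (Theorem 3). With high probability, there is no non-zero equal-flow when $c$ is a small multiple of $n^2$, and there is one when $c$ is a large multiple of $n^2$. If $c/n^2\to\infty$, equal-flows attain a $1-o(1)$ fraction of the classical minimum cut.
2. **Complexity** (Theorems 5 and 6). For $c\le 2^{\sqrt n/4}$, finding any non-zero equal-flow with inverse polynomial probability is as hard as approximating SIVP in dimension $\sqrt n$ within $c\cdot n^{O(1)}$ in the worst case. For polynomial capacities and polynomial factors, the two problems are equivalent.
3. **Approximation** (Theorem 7). In every simple network, with arbitrary capacities, the optimal value can be attained in polynomial time with congestion $2^{O(\sqrt{n\log n})}$. Clearing denominators gives only $2^{O(n\log n)}$. Under the lattice assumption in the abstract, $2^{n^{1/2-\varepsilon}}$ is impossible.

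Under that assumption, therefore, equal-flows in random networks appear at capacity $\Theta(n^2)$ but can be found efficiently only from capacity $2^{n^{1/2+o(1)}}$ onwards.

Average-case hardness from worst-case lattice problems originates with Ajtai [1], and we use his theorem as refined in [12,15]. The closest results of this kind that we know are those of Vafa and Vaikuntanathan [18], on number partitioning and perceptrons, and of Draziotis and Gkogkou [4], on short solutions of random integer systems. In those problems the input consists of random numbers. Here it is an unweighted random digraph, and we also prove a converse. We know of no earlier work on equal-flows in random networks.

## 2 The MAX-EQ-FLOW Problem in Random Networks

A *network* is a simple digraph on $V\cup\{s,t\}$, where $|V|=n$, with positive integer capacities. Opposite arcs are allowed. No arc enters $s$, leaves $t$, or joins $s$ to $t$. An *equal-flow* is an integral $s$–$t$ flow that is constant on the out-arcs of each $v\in V$. An equal-flow with *congestion* $\gamma$ is one that respects the capacities multiplied by $\gamma$.

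Let $a_{vw}$ be the indicator of the arc $(v,w)$, and let $d(v)$ be the out-degree of $v$. Let $S$ be the set of out-neighbours of $s$, and put $U=V\setminus S$, $\sigma=|S|$ and $\nu=|U|$. Write $f_v$ for the flow on each out-arc of $v$ and $x_v$ for the flow on $(s,v)$. These are zero when the arcs in question are absent.

**Observation 1.** *Flow conservation is the system $x=Lf$, where*
$$(Lf)_v=d(v)f_v-\sum_{u\in V}a_{uv}f_u .$$
*The value of the flow is $\sum_v x_v=\sum_v a_{vt}f_v$.*

**Definition 1 (Random Network).** In $\mathcal N(n,c)$, every permitted arc is present independently with probability $1/2$ and has capacity $c$.

The arcs leaving $s$ form a cut, so even a classical flow in $\mathcal N(n,c)$ has value at most $c\sigma$.

**Definition 2 (SIVP with factor $\gamma$).**
*Instance:* A basis of a $k$-dimensional rational lattice.
*Task:* Find $k$ linearly independent lattice vectors of Euclidean length at most $\gamma\lambda_k$, where $\lambda_k$ is the least length bound for which such vectors exist.

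We write *whp* for "with probability $1-o(1)$", and take $n$ large in asymptotic statements. Logarithms are binary. The letter $C$ denotes absolute constants, which may change from line to line.

## 3 Equal-Flow Theory for Random Networks

In this section we express integrality as membership in a lattice. We show that this lattice is evenly spread at scale $n$, and deduce both sides of the threshold from that fact.

### 3.1 Typical Networks

Let $L_U$ be the principal submatrix of $L$ on $U$.

**Definition 3.** A network is *typical* if the following hold.

- (T1) The numbers $\sigma$, $\nu$ and the in-degree of $t$ are $n/2\pm n^{2/3}$. Every $v\in V$ has a path to $t$, and has $n/4\pm n^{2/3}$ in-neighbours and $n/4\pm n^{2/3}$ out-neighbours in each of $S$ and $U$.
- (T2) The matrix $E=(a_{vw}-\frac12)_{v,w\in V}$ has spectral norm at most $C\sqrt n$.
- (T3) Modulo every prime $p\le n^2$, the corank of $L_U$ is less than $\lceil2\log n\rceil$.

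**Lemma 1.** *$\mathcal N(n,c)$ is typical whp.*

*Proof:* Property (T1) follows from Chernoff bounds, applied also to paths of length two. Property (T2) is the standard norm bound for matrices with independent bounded centred entries [19, Theorem 4.4.5].

For (T3), fix $S$ and the arcs from $U$ to $S$, and put $r=\lceil2\log n\rceil$. The columns of $L_U$ are independent. Column $v$ is a fixed vector plus a random $0/1$ combination of the vectors $e_v$ and $e_v-e_w$, $w\in U\setminus\{v\}$. These vectors form a basis of $\mathbb F_p^U$. An affine subspace of codimension $r$ contains at most a $2^{-r}$ fraction of the $0/1$ vectors, since $r$ coordinates are determined by the others.

If the corank is at least $r$, some $r$ columns lie in the span of the remaining $\nu-r$. This has probability at most $n^r2^{-r^2}\le n^{-r}$. Now sum over $p$. □

**Lemma 2.** *In a typical network, let $f\ge0$ be a real vector with mean $m$, and suppose $x=Lf\ge0$. Then, uniformly in $f$ and $v$,*
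$$\|f-m\mathbf 1\|_2\le Cm,\qquad f_v=(1+o(1))m+\frac{x_v}{d(v)},\qquad \sum_vx_v=(1+o(1))\frac{mn}2 .$$

*Proof:* By Observation 1, $\sum_v x_v\le nm$. Hence $\|x\|_2\le nm$ and $d(v)f_v\le2nm$, so $f_v\le5m$. With $D=\operatorname{diag}(d(v)-n/2)$, conservation reads
$$\tfrac n2(f-m\mathbf 1)=x+E^{T}f-Df .$$
The diagonal of $D$ is the vector $E\mathbf 1+(a_{vt})_v$, whose Euclidean norm is $O(n)$. So each term on the right has norm $O(nm)$, which proves the first assertion.

By Cauchy–Schwarz, $\sum_{u\in W}f_u=m|W|+O(m\sqrt n)$ for every $W\subseteq V$. Taking $W$ to be the in-neighbourhood of $v$, and then that of $t$, gives the other two assertions. □

### 3.2 The Lattice of Equal-Flows

Under (T1), the diagonal entries of $L_U$ are $n/2+o(n)$. In each row and each column, the other entries have absolute sum $n/4+o(n)$. Therefore, for all $g\in\mathbb R^U$,
$$\|L_Ug\|_\infty\ge\tfrac n5\|g\|_\infty,\qquad \|L_U^Tg\|_\infty\le\tfrac{4n}5\|g\|_\infty. \tag{1}$$
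These inequalities bound the eigenvalues, so the group $\Gamma=\mathbb Z^U/L_U\mathbb Z^U$ satisfies
$$(n/5)^\nu\le|\Gamma|\le n^\nu. \tag{2}$$

**Definition 4.** For $v\in S$, let $a_v=(a_{vw})_{w\in U}$. The *extension* $f(y)$ of $y\in\mathbb R^S$ equals $y$ on $S$ and $L_U^{-1}\sum_{v\in S}y_va_v$ on $U$. The *flow lattice* is
$$\Lambda=\Big\{y\in\mathbb Z^S:\ \sum_{v\in S}y_va_v=0\text{ in }\Gamma\Big\}.$$

Thus $f(y)$ is the unique vector that agrees with $y$ on $S$ and satisfies $(Lf)_U=0$. It is integral exactly when $y\in\Lambda$. By (T1) and (1),
$$\|f(y)\|_\infty\le2\|y\|_\infty,\qquad\|Lf(y)\|_\infty\le3n\|y\|_\infty. \tag{3}$$

Since every vertex has a path to $t$, the matrix $L$ is invertible and $L^{-1}\ge0$. This follows from the Neumann series for the random walk absorbed at $t$. Put $f^*=L^{-1}\mathbf 1_S$. By Lemma 2, all entries of $f^*$ are $1+o(1)$.

**Lemma 3 (Rounding).** *In a typical network with common capacity $c\ge7n\rho$, put*
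$$\mu=c/\max(1,\|f^*\|_\infty)-3n\rho .$$
*If $y\in\Lambda$ and $\|y-\mu f^*_S\|_\infty\le\rho$, then $f(y)$ is an equal-flow of value at least $(1-o(1)-6n\rho/c)\,c\sigma$.*

*Proof:* Let $f=f(y)$ and $x=Lf$. Both are integral, and $x_U=0$. By (3), $|x_v-\mu|\le3n\rho$ for $v\in S$. Hence
$$0\le(1-o(1))c-6n\rho\le x_v\le c\qquad(v\in S).$$
Finally, $f=L^{-1}x\ge0$, and $f_v\le\mu f_v^*+2\rho\le c$. □

### 3.3 Equidistribution

We now count the points of $\Lambda$ in boxes. Fourier proofs of integer feasibility appear in [6,7]. Sorting vectors by the behaviour of their small multiples is an idea from the work of Rudelson and Vershynin [16]. The difficulty here is that $\sigma$ and $\nu$ are almost equal, which leaves no room in a direct union bound. We gain room by using multiplication in the character group of $\Gamma$.

**Theorem 2.** *There is a constant integer $\kappa$ such that, with $K=\kappa n$, whp every $z\in\mathbb Z^S$ satisfies*
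$$\frac12\cdot\frac{K^\sigma}{|\Gamma|}\ \le\ \sum_{y\in\Lambda}\ \prod_{v\in S}\max\Big(0,\,1-\frac{|y_v-z_v|}K\Big)\ \le\ \frac32\cdot\frac{K^\sigma}{|\Gamma|}. \tag{4}$$

*Proof:* Condition on $S$ and on all arcs leaving $U$. We may assume that $\sigma,\nu=n/2\pm n^{2/3}$ and that (1) and (T3) hold, since these depend only on what has been fixed. The vectors $a_v$ remain independent and uniform in $\{0,1\}^U$. Below, $\kappa$ is large and the constants $C$ do not depend on it, although $O(\cdot)$ and $o(\cdot)$ may.

**Characters.** Write $\chi(\theta)=e^{2\pi i\theta}$, and let $\langle\theta\rangle$ be the distance from $\theta$ to $\mathbb Z$. The characters of $\Gamma$ correspond to
$$G=\{\psi\in(\mathbb R/\mathbb Z)^U: L_U^T\psi=0\}.$$
The *lift* of $\psi$ is its representative in $(-\frac12,\frac12]^U$, and $|\psi|$ is the Euclidean norm of the lift. We use three facts.

- (F1) Distinct elements of $G$ are more than $1/n$ apart in some coordinate. Indeed, $L_U^T$ maps a non-zero lift to a non-zero integer vector, and (1) applies.
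- (F2) For $1\le k\le K$, the map $\psi\mapsto k\psi$ on $G$ has fibres of size at most $k^{\lceil2\log n\rceil}=e^{o(n)}$. This follows from (T3).
- (F3) Let $d=n/2+o(n)$. A Euclidean ball of radius $r$ in $\mathbb R^d$ contains at most $\big(C(1+r/(\eta\sqrt n))\big)^d$ points with pairwise $\ell_\infty$ distances at least $\eta$. To see this, place disjoint cubes around the points and compare volumes.

The Fejér kernel is
$$F_J(\theta)=\frac1J\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)\chi(j\theta)=\Big(\frac{\sin\pi J\theta}{J\sin\pi\theta}\Big)^2 .$$
By orthogonality of characters, the sum in (4) equals
$$\frac{K^\sigma}{|\Gamma|}\sum_{\psi\in G}\ \prod_{v\in S}\chi(z_v\,a_v\cdot\psi)\,F_K(a_v\cdot\psi).$$
Let $a$ be uniform in $\{0,1\}^U$, and put $p(\psi)=\mathbb E\,F_K(a\cdot\psi)$. By Markov's inequality, it suffices to prove
$$\sum_{\psi\ne0}p(\psi)^\sigma=o(1). \tag{5}$$

**Concentration.** Define
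$$Q(\psi,r)=\max_\theta\Pr[\langle a\cdot\psi-\theta\rangle\le r].$$
Note that $Q(k\psi,kr)\ge Q(\psi,r)$ for positive integers $k$. For $\psi\ne0$, let $q$ be the largest power of $1/2$ not exceeding $Q(\psi,1/K)$. Then
$$p(\psi)\le\bar p:=\min(0.6,\,4q). \tag{6}$$
Both bounds use $F_K(\theta)\le\min(1,(2K\langle\theta\rangle)^{-2})$. Summing over arcs of length $2/K$ gives $p(\psi)\le2Q(\psi,1/K)\le4q$. Next, by (F1), some $w$ has $\langle\psi_w\rangle>1/n$. Given the other bits of $a$, at least one value of bit $w$ makes $\langle a\cdot\psi\rangle\ge1/(2n)$. Hence $p(\psi)\le(1+\kappa^{-2})/2\le0.6$.

**Claim:** *Suppose $Q(\xi,1/J)\ge q$ and $qJ\ge10$. Then there is an integer $h\ge1$ such that at least $e^hqJ/60$ integers $j\in[1,J]$ satisfy $|j\xi|^2<h$. In particular, $e^h\le60/q$.*

*Proof:* We have $F_J(\theta)\ge4/\pi^2$ when $\langle\theta\rangle\le1/(2J)$. Also,
$$|\mathbb E\,\chi(a\cdot\xi)|=\prod_w|\cos\pi\xi_w|\le e^{-4|\xi|^2}.$$
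Covering an arc of length $2/J$ by two arcs of length $1/J$ therefore gives
$$q\le\frac5J\Big(1+2\sum_{j=1}^Je^{-4|j\xi|^2}\Big).$$
So the sum is at least $qJ/20$. If the claim failed, the sum would be at most $\sum_{h\ge1}e^{-4(h-1)}e^hqJ/60<qJ/20$. This proves the claim.

**Passing to a short multiple.** By (2) and (6), the characters with $q\le200/K$ contribute at most
$$n^\nu(800/K)^\sigma=e^{o(n)}(800/\kappa)^\sigma=o(1)$$
to (5). So suppose $q>200/K$.

Apply the claim to $\psi$ with $J=\lceil120/q\rceil\le K$. We obtain $h=O(\log n)$ and at least $2e^h$ integers $j\in[1,J]$ with $|j\psi|^2<h$. Among these integers and $0$, take two that are closest, and let $k$ be their difference. With $\xi=k\psi$, we get
$$1\le k\le61e^{-h}/q,\qquad|\xi|\le2\sqrt h. \tag{7}$$

Group the characters into classes according to $q,h,k$ and, in Case 2 below, two more parameters $h',j$. There are polynomially many classes. In each class we show that $\xi$ has at most $e^{o(n)}R^\nu$ possible values, for some $R$ with
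$$1\le R\le n^{O(1)},\qquad R\bar p\le0.9 .$$
By (F2) and $|\sigma-\nu|\le2n^{2/3}$, the class then contributes at most $e^{o(n)}0.9^\sigma$, and (5) follows.

*Case 1: $q\sqrt{hn}\le\kappa^{-1/4}$.* By (7), (F1) and (F3), we can take $R=C\sqrt{hn}$. Then $R\bar p\le C\kappa^{-1/4}$.

*Case 2: $q\sqrt{hn}>\kappa^{-1/4}$ and $q\le n^{-1/3}$.* Put $J'=\lceil\sqrt{\kappa hn}\,\rceil$. By (7),
$$kJ'\le122\,he^{-h}\kappa^{3/4}n\le K,$$
so $Q(\xi,1/J')\ge q$. Also $qJ'\ge\kappa^{1/4}\ge10$. Apply the claim to $\xi$ and take the largest integer it supplies. This gives $h'=O(\log n)$ and $j$ with
$$e^{h'}qJ'/60\le j\le J',\qquad|j\xi|^2<h'.$$
The lift of $\xi$ lies within $\sqrt{h'}/j$ of the nearest point of $j^{-1}\mathbb Z^U$, and that point has norm at most $4\sqrt h$. Use (F3) to count first these points, and then the lifts near each of them. We can take
$$R=C\Big(1+j\sqrt{h/n}\Big)\Big(1+\sqrt{h'n}/j\Big)\le O(\log n)+\frac C{q\sqrt\kappa}.$$
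Here we expanded the product and used $j\sqrt{h/n}\le2h\sqrt\kappa$ and $\sqrt{h'n}/j\le60/(q\sqrt\kappa)$. Thus $R\bar p\le o(1)+C/\sqrt\kappa$.

*Case 3: $q>n^{-1/3}$.* Put $r=k/K\le23/(qK)$, so that $Q(\xi,r)\ge q$. Identify $\xi$ with its lift. By (7) and Hoeffding's inequality, the real number $a\cdot\xi$ is within $O(\log n)$ of its mean, except with probability $q/2$. So some real interval of length $2r$ contains $a\cdot\xi$ with probability at least $q/O(\log n)$.

Suppose that $b\ge1$ coordinates satisfy $|\xi_w|>2r$. The Erdős–Littlewood–Offord inequality [5] bounds the probability of every interval of length $2r$ by $\binom b{\lfloor b/2\rfloor}2^{-b}\le b^{-1/2}$. Hence $b=O(n^{2/3}\log^2n)$.

By (F1), $\xi$ is determined once each coordinate is located in an interval of length $1/n$. There are $e^{o(n)}$ ways to choose and locate the large coordinates. Each other coordinate has at most
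$$1+4rn\le R:=1+92/(q\kappa)$$
locations. By (6), $R\bar p\le0.6+368/\kappa$.

In all three cases, $R\bar p\le0.9$ for a sufficiently large constant $\kappa$. □

### 3.4 Feasibility and the Minimum Cut

**Theorem 3.** *There are constants $\delta,C_0>0$ with the following properties.*

*(a) If $c\le\delta n^2$, then whp $\mathcal N(n,c)$ has no non-zero equal-flow.*

*(b) If $c\ge2C_0n^2$, then whp $\mathcal N(n,c)$ has an equal-flow of value at least $(1-o(1)-C_0n^2/c)\,c\sigma$. In particular, if $c/n^2\to\infty$, the maximum equal-flow is whp $1-o(1)$ times the minimum cut.*

*Proof:* By the lower bound in (4), every point of $\mathbb R^S$ is within $\ell_\infty$ distance $K$ of $\Lambda$. Lemma 3 with $\rho=K$ gives (b), with $C_0=6\kappa$.

For (a), monotonicity lets us take $c=\lfloor\delta n^2\rfloor$. Condition on $S$, on the arcs leaving $U$, and on the vectors $a_v$. This fixes $\Lambda$ and the map $y\mapsto f(y)$. We may assume the size bounds on $\sigma,\nu$, together with (2) and (4). The arcs inside $S$, and those from $S$ to $t$, remain random.

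Suppose the completed network is typical and has a non-zero equal-flow $f$. By Lemma 2, the vector $f_S$ lies in the set $Y$ of points of $\Lambda$ within Euclidean distance $Cc$ of one of $0,\mathbf 1,\dots,c\mathbf 1$. The lemma also gives $f_v\ge m/2>0$ for all $v$. So the nonnegative integers $j_v=\lfloor x_v/f_v\rfloor$, $v\in S$, have sum at most $2n$. There are at most $8^n$ such vectors $(j_v)$.

To count $Y$, tile $\mathbb Z^S$ by cubes of side $K$. By (4), each cube contains at most $2(2K)^\sigma/|\Gamma|$ points of $\Lambda$. By (F3), a ball of radius $Cc$ meets at most $\big(C(1+c/(K\sqrt n))\big)^\sigma$ cubes. Since $K=o(c/\sqrt n)$, inequality (2) yields
$$|Y|\le e^{o(n)}(C\delta\sqrt n)^\sigma .$$

Now fix $y\in Y$ with $f=f(y)>0$, and fix $(j_v)$. Order $S$ as $v_1,\dots,v_\sigma$. At step $i$, expose the arc $(v_i,t)$, then the arcs into $v_i$ from later vertices, and last the arcs from $v_i$ to later vertices. This determines $x_{v_i}$.

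Just before the last exposure, $x_{v_i}/f_{v_i}$ is a constant plus a $\mathrm{Bin}(\sigma-i,\frac12)$ variable. Its integer part equals $j_{v_i}$ with probability at most $(\sigma-i+1)^{-1/2}$. So all the prescribed values occur with probability at most $(\sigma!)^{-1/2}\le(e/\sigma)^{\sigma/2}$. The union bound is
$$8^n\,e^{o(n)}(C\delta\sqrt n)^\sigma(e/\sigma)^{\sigma/2}\le(C\delta)^\sigma,$$
which tends to zero for small $\delta$. □

## 4 Finding Equal-Flows on Average Is Lattice-Hard

We reduce from the following average-case problem.

**Definition 5 (Short Integer Solution, SIS).**
*Instance:* A uniformly random matrix $Y\in\mathbb Z_q^{k\times M}$.
*Task:* Find a non-zero $z\in\mathbb Z^M$ with $Yz\equiv0\pmod q$ and $\|z\|_2\le\beta$.

**Theorem 4 (Ajtai; Micciancio and Regev [1,12]; in this form, [15, Theorem 4.1]).** *For every polynomial $M(k)$ there is a polynomial $P(k)$ with the following property. For any $\beta$ and any modulus $q\ge\beta P(k)$, both of polynomial bit length, a polynomial time algorithm that solves SIS with probability $k^{-O(1)}$ yields a randomized polynomial time algorithm for SIVP with factor $\beta P(k)$ on every $k$-dimensional lattice.*

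**Theorem 5.** *Let $c(n)$ be computable in time polynomial in $n$, with $c(n)\le2^{\sqrt n/4}$ for large $n$. Suppose a randomized polynomial time algorithm finds a non-zero equal-flow in $\mathcal N(n,c(n))$ with probability $n^{-O(1)}$ for all large $n$. Then SIVP with factor $c(k^2)\,k^{O(1)}$ can be solved on every $k$-dimensional lattice in randomized polynomial time.*

*Proof:* Set
$$n=k^2,\qquad M=2n^2(n+1),\qquad\beta=c(n)k,\qquad\ell=\lceil\log(\beta P(k))\rceil,\qquad q=2^\ell .$$
For large $k$ we have $k\ell\le n/3$. Given an SIS matrix $Y$, we build a network as follows.

Choose $S\subseteq V$ uniformly, and abort if $\nu<n/3$. Select $k\ell$ vertices of $U$, and give them the distinct labels
$$\varphi(w)=2^je_i\in\mathbb Z_q^k\qquad(1\le i\le k,\ 0\le j<\ell).$$
This is the usual binary gadget; see [11]. Put $\varphi=0$ on all other vertices, including $t$. Every element of $\mathbb Z_q^k$ is the label sum of exactly one set of selected vertices.

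Allot $2n(n+1)$ columns of $Y$ to each $v\in V$. For each allotted column $y$ in turn, perform the following trial, stopping at the first success.

1. Choose $d$ uniformly from $\{0,\dots,n\}$.
2. Let $B$ be the set of selected vertices with label sum $y+d\varphi(v)$.
3. Add each unselected vertex of $V\cup\{t\}$ to $B$ independently with probability $1/2$.
4. The trial succeeds if $v\notin B$ and $|B|=d$. In that case, make $B$ the out-neighbourhood of $v$ and set $y_v=y$.

Abort if some vertex has no success. Give all arcs capacity $c(n)$.

**Claim:** *The result is within total variation distance $e^{-\Omega(n)}$ of $\mathcal N(n,c(n))$.*

*Proof:* For each $d$, the vector $y+d\varphi(v)$ is uniform. So $B$ is a uniform subset of $V\cup\{t\}$, independent of $d$. Each particular set avoiding $v$ is therefore accepted with probability $2^{-(n+1)}/(n+1)$. Hence a trial succeeds with probability $1/(2(n+1))$, and an accepted set is uniform among the sets avoiding $v$. Different vertices use independent randomness. The probability of aborting is at most $ne^{-n}+e^{-\Omega(n)}$.

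**Claim:** *Every non-zero equal-flow in the network gives an SIS solution.*

*Proof:* By construction, $y_v=\sum_wa_{vw}\varphi(w)-d(v)\varphi(v)$. Therefore
$$\sum_{v\in V}f_vy_v=-\sum_{w\in V}(Lf)_w\,\varphi(w)=0,$$
because $Lf$ vanishes on $U$ and $\varphi$ vanishes on $S$. Give the column $y_v$ the coefficient $f_v$, and all other columns the coefficient $0$. The resulting vector is non-zero and has length at most $c(n)\sqrt n=\beta$.

By the two claims, SIS is solved with inverse polynomial probability, and Theorem 4 applies. □

**Theorem 6.** *The following are equivalent, where all algorithms are randomized and run in polynomial time.*

1. *For some integer $b$, an algorithm finds a non-zero equal-flow in $\mathcal N(n,n^b)$ with probability $n^{-O(1)}$ for all large $n$.*
2. *For some integer $b$, an algorithm solves SIVP with factor $k^b$ on every lattice, where $k$ is the dimension.*
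3. *For some integer $b$, an algorithm finds whp an equal-flow in $\mathcal N(n,n^b)$ whose value is $1-o(1)$ times the minimum cut.*

*Proof:* Theorem 5 gives $1\Rightarrow2$, and $3\Rightarrow1$ is immediate.

Assume 2. By repetition, we may suppose the algorithm succeeds with probability $1-o(1)$. Compute a basis of $\Lambda$ using the Hermite normal form. By Theorem 2, whp each vector $2\sigma Ke_v$ has a point of $\Lambda$ within $\ell_\infty$ distance $K$. These points are linearly independent, by diagonal dominance. So $\lambda_\sigma(\Lambda)\le3nK$.

The SIVP algorithm thus returns $\sigma$ independent vectors of $\Lambda$ of length at most $3\kappa n^{b+2}$. Expand any rational target in these vectors and round the coefficients. This gives a point of $\Lambda$ within distance $\rho=2\kappa n^{b+3}$ of the target. Lemma 3 with $c=n^{b+5}$ now gives 3. □

## 5 Approximating MAX-EQ-FLOW in Every Network

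In this section the network and its capacities are arbitrary. We alternate between basis reduction and tightening the capacities.

Confining integer points to a subspace goes back to Lenstra [9], and repeatedly halving variable bounds is in the spirit of Chubanov [3]. A square root in the exponent is familiar from estimates for basis reduction on $q$-ary lattices [13]. Lemma 4 below establishes such a bound uniformly over all capacity vectors.

### 5.1 Lattice Formulation

Put $N=2n$ and $A=[\,L\mid-I\,]$. Equal-flows are the vectors $z=(f,x)\in\mathbb Z^N$ with
$$Az=0,\qquad0\le z\le u^0 .$$
Here $u^0$ records the least capacity of an out-arc of each vertex and the capacity of each source arc, with $0$ for absent arcs. By Hadamard's inequality, all subdeterminants of $A$ have absolute value at most $\Delta=(n+1)^n$. Set
$$h=\lceil2\sqrt{\log\Delta}\,\rceil,\qquad\rho=N^22^h .$$

For an integer vector $u\ge0$ with support $T$, let $Z(u)$ be the lattice of integer solutions of $Az=0$ supported on $T$. Put $\|z\|_u=\max_{i\in T}|z_i|/u_i$.

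We use the following properties of the LLL algorithm [8]. It runs in polynomial time. It never increases the determinant of the lattice spanned by an initial segment of the basis. The Gram–Schmidt vectors of its output satisfy $|b^*_{j+1}|^2\ge|b^*_j|^2/2$.

**Lemma 4.** *Given $u$, one can compute in polynomial time a subspace $W$ of the span of $Z(u)$ such that:*

*(a) every $z\in Z(u)$ with $\|z\|_u\le1$ lies in $W$;*

*(b) given a rational $w\in W$, one can find in polynomial time $z\in Z(u)$ with $\|z-w\|_u\le\rho$.*

*Proof:* Restrict $A$ to the columns in $T$ and delete dependent rows. Choose a column basis $H$, put $J=T\setminus H$, and solve the equations as
$$z_i=\sum_{j\in J}\alpha_{ij}z_j\qquad(i\in H).$$
If $|\alpha_{ij}|u_j>2u_i$, exchange $i$ and $j$. This more than doubles the positive integer $|\det A_H|\prod_{i\in H}u_i$. So after polynomially many exchanges, $|\alpha_{ij}|u_j\le2u_i$ holds for all $i,j$. On the span of $Z(u)$, the Euclidean norm defined by $|z|^2=\sum_{j\in J}(z_j/u_j)^2$ then satisfies
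$$|z|\le\sqrt N\,\|z\|_u,\qquad\|z\|_u\le2\sqrt N\,|z|. \tag{8}$$

Projection to $J$ identifies $Z(u)$ with a sublattice of $\mathbb Z^J$ of index at most $|\det A_H|\le\Delta$. Number $J$ so that $\omega_j=-\log u_j$ is nondecreasing. Take a triangular basis whose first $i$ vectors use only the first $i$ coordinates. In the norm $|\cdot|$, these $i$ vectors have determinant at most $\Delta\,2^{\omega_1+\dots+\omega_i}$. By the Cauchy–Binet formula, any $i$ independent integer vectors have determinant at least $2^{\omega_1+\dots+\omega_i}$.

Apply LLL to this basis to obtain $b_1,b_2,\dots$, and put $g_j=\log|b_j^*|$. All initial sums of $g_j-\omega_j$ lie in $[0,\log\Delta]$. Consequently, on any $h$ consecutive indices, the averages of $g$ and $\omega$ differ by at most $(\log\Delta)/h\le h/4$. We claim that
$$g_i\le g_j+h\qquad\text{whenever }i<j. \tag{9}$$
If $j-i\le2h$, this follows from $g_{l+1}\ge g_l-\frac12$. Otherwise, the $h$ indices starting at $i$ precede the $h$ indices ending at $j$. Denoting averages over these two windows by $\mathrm{av}_1$ and $\mathrm{av}_2$, we get
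$$g_i\le\mathrm{av}_1g+\tfrac h4\le\mathrm{av}_1\omega+\tfrac h2\le\mathrm{av}_2\omega+\tfrac h2\le\mathrm{av}_2g+\tfrac{3h}4\le g_j+h .$$

Let $r$ be the last index with $|b_r^*|\le\sqrt N$, or $0$ if there is none. Let $W$ be the span of $b_1,\dots,b_r$. A lattice vector outside $W$ has length at least $|b_j^*|>\sqrt N$ for some $j>r$. With (8), this proves (a).

By (9), $|b_i^*|\le2^h\sqrt N$ for all $i\le r$. Babai's nearest-plane rounding [2] finds $z\in Z(u)$ with
$$|z-w|^2\le\tfrac14\sum_{i\le r}|b_i^*|^2\le N^24^h/4 .$$
With (8), this proves (b). □

### 5.2 Algorithm

**Theorem 7.** *There is a deterministic polynomial time algorithm with the following guarantee. Given any network with $n$ inner vertices and an integer $\tau\ge1$, it finds an equal-flow of value at least $\tau$ times the maximum equal-flow, with congestion at most $\tau+\gamma$, where*
$$\gamma=(2N+1)\rho=O(n^3)\,2^{2\sqrt{n\log(n+1)}}.$$

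*Proof:* Start with $u=u^0$ and proceed as follows.

1. Compute $W$ by Lemma 4, and let $P=\{z\in W:0\le z\le u\}$.
2. For each $i$ in the support of $u$, find a point $z^{(i)}\in P$ maximizing $z_i$. If $z_i^{(i)}<u_i/2$ for some $i$, replace $u_i$ by $\lfloor z_i^{(i)}\rfloor$ and return to Step 1.
3. Otherwise, find a point $z^*\in P$ of maximum flow value, and put $z^\circ=\sum_iz^{(i)}$. Round $\tau z^*+2\rho z^\circ$ by Lemma 4(b), and output the result $z$.

By induction and Lemma 4(a), every feasible equal-flow lies in $P$ at every stage. So the value of $z^*$ is at least the optimum. Each return to Step 1 at least halves an integer bound, so there are polynomially many returns.

In Step 3 we have $u/2\le z^\circ\le Nu$. Rounding changes coordinate $i$ by at most $\rho u_i$. Hence
$$0\le\tau z^*\le z\le(\tau+2\rho N+\rho)\,u\le(\tau+\gamma)\,u^0 .$$
Since $z$ is integral and $Az=0$, the theorem follows. □

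**Corollary 1.** *If $c\ge2^{3\sqrt{n\log n}}$, a deterministic polynomial time algorithm finds whp an equal-flow in $\mathcal N(n,c)$ whose value is $1-o(1)$ times the minimum cut.*

*Proof:* Replace all capacities by $n^3$. By Theorem 3, the optimum is then whp $(1-o(1))n^3\sigma$. Apply Theorem 7 with $\tau=\lfloor c/n^3\rfloor-\gamma=(1-o(1))c/n^3$. □

**Corollary 2.** *Assume that for no $\varepsilon>0$ can SIVP with factor $2^{k^{1-\varepsilon}}$ be solved in randomized polynomial time. Then for no $\varepsilon>0$ does a randomized polynomial time algorithm find, with probability $n^{-O(1)}$ for all large $n$, a non-zero equal-flow of congestion $2^{n^{1/2-\varepsilon}}$ in $\mathcal N(n,n^3)$. This is so although a feasible equal-flow of value $(1-o(1))n^3\sigma$ exists whp.*

*Proof:* We may take $\varepsilon<1/2$ rational. Such an algorithm satisfies the hypothesis of Theorem 5 with $c(n)=n^32^{\lceil n^{1/2-\varepsilon}\rceil}$. It therefore solves SIVP with factor $k^{O(1)}2^{k^{1-2\varepsilon}}$, contrary to the assumption. The last sentence follows from Theorem 3. □

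The best polynomial time factor for SIVP known to us is $2^{O(k\log\log k/\log k)}$; see [14,15]. This is consistent with the assumption.

## 6 Conclusion

In a uniformly random network, equal and integral splitting costs asymptotically nothing once the common capacity is much larger than $n^2$. The remaining obstacle is computational, and for polynomial capacities it is equivalent to worst-case approximation of SIVP within polynomial factors. Under the stronger assumption of Corollary 2, the best congestion achievable in polynomial time is $2^{n^{1/2+o(1)}}$, both in $\mathcal N(n,n^3)$ and in the worst case. We have not determined the constant in the threshold $\Theta(n^2)$, or the behaviour of sparse random networks.
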